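# Approximation Thresholds for Generalized Assignment with Hard Minimum Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the generalized assignment problem with minimum quantities, each bin either stays empty or receives a load between its minimum quantity and its capacity. Krumke and Thielen proved the problem inapproximable and turned to algorithms that violate both bounds. We study how well it can be approximated without any violation, for positive item sizes, arbitrary profits, and any number of bins.

Call an instance *wide* if the capacity of each bin exceeds its minimum quantity by at least the largest item size in that bin minus one. Let $\rho(\Delta)=1/(1-e^{-\tau})$, where $\tau\in(0,1]$ solves $(1-\tau)e^{\tau}=1-1/\Delta$. For wide instances with sizes in $\{1,\dots,\Delta\}$ and fixed $\Delta$, we give a deterministic polynomial time $(\rho(\Delta)+\epsilon)$-approximation algorithm, and we show that $\rho(\Delta)-\epsilon$ is impossible unless $\mathsf P=\mathsf{NP}$. Previously, the threshold was known for $\Delta=1$.

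We also treat wide instances whose size matrix is within a factor $\Delta$ of a rank-one matrix. If the items are sufficiently small in terms of $\Delta$ and $\epsilon$, the best ratio is, up to $\epsilon$, equal to $\rho(\Delta)$ in pseudo-polynomial time and to $\max\{2,\rho(\Delta)\}$ in polynomial time. For arbitrary items, the best randomized ratio is $\Theta(\sqrt\Delta)$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Without wideness, and under the same assumption, it becomes $\Theta(\Delta)$ for sizes in $\{1,\dots,\Delta\}$, and no constant ratio is possible for bin-independent sizes of polynomial magnitude.

*Keywords:* assignment problems, minimum quantities, approximation algorithms, hardness of approximation

## 1. Introduction

The generalized assignment problem (GAP) asks for a most profitable packing of items into bins of limited capacity, where sizes and profits depend on the bin. Often a bin can be operated only if it is sufficiently full: a furnace needs a minimum charge, and a seminar needs enough speakers. Krumke and Thielen [1] introduced the following model for this situation.

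**Definition 1 (GAP with Minimum Quantities (GAP-MQ)).**

INSTANCE: $n$ items and $m$ bins. Bin $j$ has an integer minimum quantity $q_j$ and an integer capacity $B_j\ge q_j$. In bin $j$, item $i$ has an integer size $s_{i,j}\ge1$ and an integer profit $p_{i,j}\ge0$.

TASK: Assign some of the items to bins, with maximum total profit, so that the load of every nonempty bin $j$ lies in its *window* $[q_j,B_j]$.

Unlike [1], we exclude items of size zero. We may assume that $1\le q_j\le\sum_i s_{i,j}$. For a set $C$ of items, $s_j(C)$ and $p_j(C)$ denote its size and profit in bin $j$. We call $C$ a *configuration* of bin $j$ if $q_j\le s_j(C)\le B_j$.

A *$\rho$-approximation algorithm* returns a feasible packing of profit at least $\mathsf{OPT}/\rho$. A randomized algorithm must always return a feasible packing and must meet the profit bound in expectation. *Pseudo-polynomial time* means time polynomial in the encoding length and the largest size.

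A single bin with $q_1=B_1$ encodes SUBSET SUM, so GAP-MQ has no polynomial time approximation algorithm unless $\mathsf P=\mathsf{NP}$ [1]. For this reason, the main algorithm of [1] violates the windows. That paper closes by asking whether violations can be avoided for unit sizes. We address the general form of this question: which instances can be approximated with all constraints respected, and how well? Our answers use three properties of an instance.

**Definition 2.** An instance of GAP-MQ

- is *wide* if $B_j-q_j\ge s_{i,j}-1$ for all $i,j$;
- is *$\delta$-small* if $q_j\ge\delta s_{i,j}$ for all $i,j$;
- has *distortion at most $\Delta$* if there are positive numbers $a_i$ and $b_j$ with $a_ib_j\le s_{i,j}\le\Delta a_ib_j$ for all $i,j$.

Instances with unit sizes are wide, and so are instances without upper capacities. Smallness is the assumption made in the main theorem of [1], and a $\delta$-small instance is wide as soon as $B_j\ge(1+1/\delta)q_j$ for all $j$. Bin-independent sizes and related machines have distortion 1. Sizes in $\{1,\dots,\Delta\}$ have distortion at most $\Delta$.

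### 1.1. Previous Work

For GAP without minimum quantities, Shmoys and Tardos [2] attain the optimal objective value while exceeding each capacity by at most one item. Fleischer et al. [3] obtain the ratio $e/(e-1)+\epsilon$ without violation by rounding a configuration linear program, and Feige and Vondrák [4] improve this ratio slightly.

For $\delta$-small instances of GAP-MQ with a fixed number of bins, Krumke and Thielen [1] attain profit $\mathsf{OPT}$ with loads in $[(1-1/\delta)q_j,(1+1/\delta)B_j]$. They also solve instances with a fixed number of bins exactly by dynamic programming.

The case of unit sizes is the *seminar assignment problem*. Bender, Thielen, and Westphal [5] gave a randomized algorithm for it which, by their erratum, may return infeasible solutions. Bar-Noy and Rabanca [6] settled this case with an $e/(e-1)$-approximation algorithm and a matching lower bound. Their work is the closest to ours. It rests on the fact that, with unit sizes, seminars can be filled simultaneously whenever their sizes sum to at most $n$. This fails as soon as sizes depend on both the item and the bin.

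If items have unit size but can be forbidden in some bins, the problem contains set packing. Arulselvan et al. [7] give asymptotically tight, nonconstant ratios for this variant. Davies, Guruswami, and Ren [8] study a relaxation of set packing in which each chosen set may lose some of its elements. In generalized bin covering, sizes are bin-independent and a bin earns a fixed reward once it is covered. Its polynomial time threshold is 2 [9, 10]. Further problems with minimum quantities are treated in [11].

We know of no earlier constant-factor algorithm that respects all windows for non-unit sizes, arbitrary profits, and an unbounded number of bins.

### 1.2. Our Contribution

For $\Delta\ge1$, define $\tau\in(0,1]$ and $\rho(\Delta)$ by
$$(1-\tau)e^{\tau}=1-\frac1\Delta,\qquad \rho(\Delta)=\frac1{1-e^{-\tau}}.\tag{1}$$
Thus $\rho(1)=e/(e-1)$, $\rho(2)\approx1.87$, and $\rho(3)\approx2.09$. Since $(1-\tau)e^\tau=1-\tau^2/2-\tau^3/3-\cdots$, we have $\rho(\Delta)\ge\sqrt{\Delta/2}$, with asymptotic equality as $\Delta\to\infty$.

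Our main result is that $\rho(\Delta)$ is the exact approximation threshold for wide instances with sizes in $\{1,\dots,\Delta\}$. It is also the threshold, in pseudo-polynomial time, for wide instances with distortion at most $\Delta$ and sufficiently small items. Table 1 lists all results.

| Sizes | Wide instances | Arbitrary windows |
|---|---|---|
| in $\{1,\dots,\Delta\}$ | $\rho(\Delta)\pm\epsilon$ (Theorems 2, 4) | $\Theta(\Delta)$ (Theorems 13, 14) |
| distortion $\le\Delta$ and $\delta$-small, $\delta\ge\delta_0(\Delta,\epsilon)$ | $\rho(\Delta)\pm\epsilon$ in pseudo-polynomial time; $\max\{2,\rho(\Delta)\}\pm\epsilon$ in polynomial time (Theorems 2–4) | no ratio $n^{1/2-\epsilon}$, even for $\Delta=1$ and in pseudo-polynomial time (Theorem 12) |
| distortion $\le\Delta$ | $\Theta(\sqrt\Delta)$ (Theorems 2, 11) | no ratio $n^{1/2-\epsilon}$ (Theorem 12) |

Table 1: Best possible ratios for fixed $\Delta$ and $\epsilon$, in polynomial time unless stated otherwise. The two $\Theta$-bounds concern randomized algorithms and assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The other entries concern deterministic algorithms and assume $\mathsf P\ne\mathsf{NP}$.

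Equation (1) has a simple interpretation. Suppose that each item is requested by a Poisson number of bins with mean $t$. Giving each item to its best requester collects a fraction $1-e^{-t}$ of the fractional profit. On average, $t-1+e^{-t}$ requests per item are denied, and a bin may need $\Delta$ substitutes for each denied request. The substitutes come from the fraction $e^{-t}$ of the items that nobody requests. Supply meets demand exactly when $t=\tau$. The difficulty is to balance them in an actual packing, although a few bins may hold almost all items.

We use the configuration program and the best-requester rule of [3]. Our reduction in Theorem 2 starts from maximum coverage, as does the reduction in [6]. The sources of other standard tools are named where we use them.

## 2. Hardness of GAP-MQ with Wide Windows

We begin with the lower bounds. They use Feige's theorem on maximum coverage, in the uniform version that his construction provides.

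**Theorem 1 (Feige [12]; see also [13]).** *For every $\eta>0$, the following problem is NP-hard. Given a universe $U$, an integer $k$, and a family of subsets of $U$ that all have cardinality $|U|/k$, distinguish the case that $k$ of the sets partition $U$ from the case that any $k$ sets cover at most $(1-1/e+\eta)|U|$ elements.*

**Theorem 2.** *Fix a rational $\Delta\ge1$ and any $\delta\ge1$ and $\epsilon>0$. Unless $\mathsf P=\mathsf{NP}$, there is no pseudo-polynomial time $(\rho(\Delta)-\epsilon)$-approximation algorithm for wide $\delta$-small instances of distortion at most $\Delta$. For integer $\Delta$, this holds even if all sizes are in $\{1,\Delta\}$.*

Proof. Take an instance from Theorem 1. By duplicating elements, we may assume that the common cardinality $u=|U|/k$ is at least $\delta$. The items are the $n=ku$ elements. Each set $S_j$ yields a bin with $q_j=\Delta u$ and $B_j=2q_j$. In this bin, the elements of $S_j$ have size $\Delta$ and profit 1, and all others have size 1 and profit 0. Multiplying sizes and windows by the denominator of $\Delta$ makes them integral. The instance has the required properties, and its numbers are polynomially bounded.

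Suppose that $k$ of the sets partition $U$, so that $\mathsf{OPT}=n$. Consider a feasible packing with $k'$ open bins and profit $(1-z)n$. Exactly $(1-z)n$ items are packed with profit 1. Comparing the total load with the minimum quantities gives $k'\Delta u\le\Delta(1-z)n+zn$, that is,
$$k'/k\le1-\kappa z,\qquad\text{where }\kappa=1-1/\Delta .$$

The sets of the open bins leave at most $zn$ elements uncovered. Add $k-k'$ further sets greedily. Since $k$ sets cover $U$, each step covers at least a fraction $1/k$ of the uncovered elements. We obtain at most $k$ sets that miss at most the fraction
$$z(1-1/k)^{k-k'}\le ze^{-\kappa z}$$
of $U$. The function $ze^{-\kappa z}$ is strictly increasing on $[0,1]$, and by (1) it equals $1/e$ at $z=e^{-\tau}$. A $(\rho(\Delta)-\epsilon)$-approximation has $z\le1-1/(\rho(\Delta)-\epsilon)<e^{-\tau}$. It therefore yields a cover that misses less than a fraction $1/e-\eta$, for a constant $\eta>0$. This distinguishes the two cases of Theorem 1. □

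The same reduction excludes randomized algorithms unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For sizes given in binary, the familiar PARTITION obstruction for bin covering (cf. [1, 9]) gives a second lower bound.

**Theorem 3.** *Fix $\delta\ge1$ and $\epsilon>0$. Unless $\mathsf P=\mathsf{NP}$, there is no polynomial time $(2-\epsilon)$-approximation algorithm for wide $\delta$-small instances with bin-independent sizes.*

Proof. We may take $\delta$ integral. Given positive integers with sum $2S$, create one item for each of them and $2\delta$ further items of size $2S+1$. There are two bins with $q_j=\delta(2S+1)+S$ and $B_j=2q_j$. One of the further items has profit 1 in the first bin, and another has profit 1 in the second bin. All other profits are zero.

The total size is $q_1+q_2$. Hence both bins can be opened if and only if some of the given integers sum to $S$, which is NP-hard to decide. The optimum is 2 in that case and at most 1 otherwise. □

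## 3. GAP-MQ with Wide Windows and Bounded or Small Items

This section proves the matching upper bounds.

**Theorem 4.** *Fix a rational $\Delta\ge1$ and $\epsilon>0$. There is a constant $\delta_0$ such that the following deterministic algorithms exist.*

*(a) For integer $\Delta$, a polynomial time $(\rho(\Delta)+\epsilon)$-approximation algorithm for wide instances with sizes in $\{1,\dots,\Delta\}$.*

*(b) A pseudo-polynomial time $(\rho(\Delta)+\epsilon)$-approximation algorithm for wide $\delta_0$-small instances of distortion at most $\Delta$.*

*(c) A polynomial time $(\max\{2,\rho(\Delta)\}+\epsilon)$-approximation algorithm for the instances in (b).*

We call the setting of (a) the *bounded case* and that of (b) and (c) the *small case*. In both, we give each item a *weight* $a_i$ such that
$$a_i\le s_{i,j}\le\Delta a_i\quad\text{for all }i,j,\qquad\max_i a_i=1.\tag{2}$$
In the bounded case, we take $a_i=1$. In the small case, we solve the linear system $1\le a_i\le c_js_{i,j}\le\Delta a_i$ and divide the solution by $\max_i a_i$. We then multiply the sizes and the window of each bin $j$ by $c_j$. After this scaling, $q_j\ge\delta_0$ for all $j$. We write $a(C)=\sum_{i\in C}a_i$.

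To *top up* a bin means to add unassigned items one at a time while its load is below $q_j$. The next lemma explains the role of wideness.

**Lemma 5.** *Let bin $j$ of a wide instance have load in $[q_j-d,B_j]$, where $d\ge0$, and let unassigned items of total weight at least $d$ be available. Then topping up brings the load into the window and consumes weight at most $d+1$. In the bounded case with integer $d$, it consumes weight at most $d$.*

Proof. In the original integer units, an item is added only to a load of at most $q_j-1$. So the capacity is never exceeded. By (2), the process stops at the latest when the added weight reaches $d$, and each item weighs at most 1. □

We also need to round fractional assignments to a few bins. The proof is the vertex counting argument of Lenstra, Shmoys, and Tardos [14].

**Lemma 6.** *Given a fractional assignment of a set of items to at most $K$ bins, we can compute in polynomial time an integral assignment of some of these items to these bins with at least the same profit. Each load changes by at most $(K+1)\Delta$, and the assigned weight grows by at most $K+1$.*

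Proof. Consider all fractional assignments with the same loads and the same assigned weight, with one slack variable per item. This polytope is given by nonnegativity, one equation per item, and at most $K+1$ further equations. At a vertex of maximum profit, at most $K+1$ items therefore have two or more positive variables. All other items are integral. Put each exceptional item into the most profitable of the given bins. □

We now fix constants. Let $\alpha=1/\rho(\Delta)$. It suffices to obtain profit $(\alpha-5\epsilon)\mathsf{OPT}$ in (a) and (b), and $(\min\{\alpha,1/2\}-5\epsilon)\mathsf{OPT}$ in (c), for all $\epsilon<\alpha/5$ such that $1/\epsilon$ is an integer. Choose rational numbers $t$ and $\sigma$ with
$$(1-2\epsilon)\tau\le t\le(1-\epsilon)\tau,\qquad0<\sigma\le\Delta(1-t)-(\Delta-1)e^{-t}.\tag{3}$$
The last expression is strictly decreasing in $t\ge0$. It equals 1 at $t=0$ and 0 at $t=\tau$, so $\sigma$ exists and is at most 1. Put $\beta_0=1$ and, for $0\le\ell<1/\epsilon$,
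$$K_\ell=\Big\lceil\frac{4\Delta}{\beta_\ell}\Big\rceil,\qquad\gamma_\ell=\min\Big\{\frac{\sigma}{10K_\ell+4},\frac{\epsilon\beta_\ell}2\Big\},\qquad\beta_{\ell+1}=\frac{\epsilon^2\gamma_\ell^2}{48\Delta^2(K_\ell+1)}.\tag{4}$$
Note that $\beta_{\ell+1}\le\beta_\ell/2$. Let $k^*=\max_\ell K_\ell$ and $D^*=(k^*+1)\Delta$. Finally, let
$$\delta_0=\max\Big\{1+\frac{1+\Delta}{\epsilon},\ \ 2\Delta+\frac{6\Delta^2}{\sigma},\ \ \frac{D^*}{\epsilon},\ \ \Delta\big(D^*+k^*(2D^*+1)\big)\Big\}.\tag{5}$$

A shifting argument, as is common in approximation schemes, separates a few heavy bins from much lighter ones. Here the scale of comparison is the weight that the heavy bins leave over.

**Lemma 7.** *There is a feasible packing of profit at least $(1-\epsilon)\mathsf{OPT}$ with one of the following properties.*

*(i) It opens at most $k^*$ bins.*

*(ii) There are an index $\ell<1/\epsilon$, a set $H$ of at most $K_\ell$ bins, and a power of two $R\in[1/\beta_{\ell+1},n]$ such that the following holds. Every bin in $H$ has load at least $\beta_\ell R$, every other bin has load at most $\beta_{\ell+1}R$, and the items not packed into $H$ have total weight in $[R,2R]$.*

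Proof. Fix an optimal packing and let $H_0=\emptyset$. Given $H_\ell$, let $R_\ell$ be the largest number of the form $2^z$, $z\in\mathbb Z$, that does not exceed the weight of the items not packed into $H_\ell$. If there are no such items, let $R_\ell=0$. Let $M_\ell$ consist of the bins outside $H_\ell$ with load greater than $\beta_{\ell+1}R_\ell$, and put $H_{\ell+1}=H_\ell\cup M_\ell$.

Each bin in $M_\ell$ holds weight greater than $\beta_{\ell+1}R_\ell/\Delta$. Hence $|M_\ell|\le2\Delta/\beta_{\ell+1}$, and summing gives $|H_\ell|\le4\Delta/\beta_\ell\le K_\ell$. Both $\beta_\ell$ and $R_\ell$ are nonincreasing in $\ell$, so every bin in $H_\ell$ has load at least $\beta_\ell R_\ell$.

The $1/\epsilon$ sets $M_\ell$ are disjoint, so one of them earns at most $\epsilon\,\mathsf{OPT}$. Empty its bins. If no open bin outside $H_\ell$ remains, (i) holds. Otherwise, such a bin has load at least 1 and at most $\beta_{\ell+1}R_\ell$. Then (ii) holds with $H=H_\ell$ and $R=R_\ell$. □

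There are polynomially many triples $(\ell,H,R)$ with $|H|\le K_\ell$ and $R$ a power of two in $[1/\beta_{\ell+1},n]$. Fix one, and abbreviate
$$K=K_\ell,\qquad\gamma=\gamma_\ell,\qquad\beta=\beta_{\ell+1},\qquad D=\gamma R.$$
By (4) and $R\ge1/\beta$, we have $D\ge(K+1)\Delta$. The bins in $H$ are *heavy* and the others are *light*.

The following linear program has a variable $y_{j,C}$ for each light bin $j$ and each of its configurations $C$ with $s_j(C)\le\beta R$.
$$\begin{aligned}
\max\quad&\sum_{i,j}p_{i,j}x_{i,j}\\
\text{s.t.}\quad&x_{i,j}=\sum_{C\ni i}y_{j,C},\qquad\sum_Cy_{j,C}\le1&&\forall\,i,\ \forall\,j\notin H\\
&\sum_jx_{i,j}\le1&&\forall\,i\\
&\max\{q_j,\beta_\ell R\}\le\sum_is_{i,j}x_{i,j}\le B_j&&\forall\,j\in H\\
&R\le\sum_ia_i\Big(1-\sum_{j\in H}x_{i,j}\Big)\le2R\\
&x,y\ge0
\end{aligned}\tag{LP}$$
For the triple of Lemma 7 (ii), its value is at least $(1-\epsilon)\mathsf{OPT}$.

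Separating the dual amounts to maximizing a linear function, with coefficients of either sign, over the sets allowed for a light bin. Whenever this is possible in polynomial time, the ellipsoid method yields an optimal solution of polynomial support [15]. In the small case, we achieve this by allowing sets that fall slightly short of the minimum quantity.

**Lemma 8.** *If (LP) is feasible, we can compute in polynomial time a pair $(x,y)$ of polynomial support that satisfies its constraints and has at least $1-\epsilon$ times its optimal value. The sets $C$ with $y_{j,C}>0$ need not be configurations, but they satisfy the following.*

*(i) $a(C)\le s_j(C)\le\min\{B_j,\beta R\}$.*

*(ii) For every $A\subseteq C$, a budget of unassigned items of weight $\Delta a(A)+\sigma a(C)/2$ suffices to top up bin $j$ from $C\setminus A$ and is not overspent.*

Proof. In the bounded case, we optimize over configurations by dynamic programming on the load. Property (ii) is Lemma 5 with $d=\Delta|A|$.

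In the small case, put $B'_j=\min\{B_j,\beta R\}$ and ignore the light bins with $q_j>B'_j$. Round all sizes down to multiples of $1/n$, and allow every set whose rounded size lies in $[q_j-1,B'_j]$. This family contains all the original configurations of (LP). Since sizes are at most $\Delta$, dynamic programming optimizes over it in polynomial time. Solve (LP) with these families.

A set $C$ in the support has $q_j-1\le s_j(C)\le B'_j+1$. If $s_j(C)>B'_j$, split $C$ greedily into groups with sizes in $[1,1+\Delta)$ and a remainder of size less than 1. By (5), there are at least $1/\epsilon$ groups. Delete the least profitable one. This preserves the constraints and loses at most a fraction $\epsilon$ of the profit.

Every set now satisfies $q_j-2\Delta\le s_j(C)\le B'_j$. By Lemma 5, weight $\Delta a(A)+2\Delta+1$ suffices to top up $C\setminus A$. By (5), $a(C)\ge(\delta_0-2\Delta)/\Delta\ge6\Delta/\sigma$. Hence $2\Delta+1\le\sigma a(C)/2$. □

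Let $(x,y)$ be the solution from Lemma 8, and let $V$ be its value. We first describe a random experiment, which we derandomize later.

Each light bin $j$ independently *requests* a set $C_j$. It chooses $C$ with probability $ty_{j,C}$ and the empty set with the remaining probability. Let $N_i$ be the number of bins that request item $i$, and let $F_i$ be the indicator of $N_i=0$. Write
$$z_i=\sum_{j\notin H}x_{i,j},\qquad r_i=1-\sum_{j\in H}x_{i,j},\qquad f_i=\mathbb E F_i=\prod_{j\notin H}(1-tx_{i,j}).$$
Then $z_i\le r_i$, $\mathbb EN_i=tz_i$, and $1-tz_i\le f_i\le e^{-tz_i}$. In particular, $f_i\ge\epsilon$ and $f_i\ge1-r_i$.

The heavy bins use only unrequested items. For $j\in H$, let $L_j=\sum_is_{i,j}x_{i,j}$ and
$$\theta_{i,j}=\Big(1-\frac{2D}{L_j}\Big)\frac{x_{i,j}}{f_i},\qquad\theta_i=\sum_{j\in H}\theta_{i,j}.$$
By (4), $2D/L_j\le2\gamma/\beta_\ell\le\epsilon$. Moreover, $\theta_i\le(1-r_i)/f_i\le1$. Hence $(\theta_{i,j}F_i)$ is a fractional assignment of the unrequested items to the heavy bins.

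We track the following random variables:
$$\begin{aligned}
Z_j&=\sum_is_{i,j}\theta_{i,j}F_i\qquad(j\in H),\\
Z_0&=\sum_ia_i\Big((1-\theta_i)F_i-\Delta(N_i-1+F_i)-\frac\sigma2N_i\Big),\\
\Pi&=\sum_i\max_{j\notin H:\,i\in C_j}p_{i,j}+\sum_{j\in H}\sum_ip_{i,j}\theta_{i,j}F_i,\\
Q&=\frac1{D^2}\sum_{j\in H\cup\{0\}}(Z_j-\mathbb EZ_j)^2 .
\end{aligned}$$
An empty maximum is zero. Here $Z_j$ is the load of a heavy bin, and $\Pi$ is the profit before topping up. Since $N_i-1+F_i$ counts the denied requests for item $i$, the variable $Z_0$ is the weight left after the light bins have received their budgets. Finally, $Q$ measures the total deviation from the means.

**Algorithm 1 (Constructing a Packing from the Requests).**

**Step 1:** *Give each requested item to a requester for which its profit is largest.*
**Step 2:** *Round the fractional assignment $(\theta_{i,j}F_i)$ by Lemma 6.*
**Step 3:** *Top up every heavy bin and every light bin with $C_j\neq\emptyset$.*

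**Lemma 9.** *If $Q\le1$, Algorithm 1 returns a feasible packing of profit at least $\Pi$.*

Proof. We first bound $\mathbb EZ_0$. The function
$$\psi(z)=\Delta(1-tz)-(\Delta-1)e^{-tz}-1$$
is concave, with $\psi(0)=0$ and, by (3), $\psi(1)\ge\sigma-1$. Hence $\psi(z_i)\ge-(1-\sigma)z_i\ge-(1-\sigma)r_i$. Using $\theta_if_i\le1-r_i$ and $f_i\le e^{-tz_i}$, the expected coefficient of $a_i$ in $Z_0$ is at least
$$f_i-(1-r_i)-\Delta(tz_i-1+f_i)-\frac\sigma2r_i\ \ge\ r_i+\psi(z_i)-\frac\sigma2r_i\ \ge\ \frac\sigma2r_i .$$
Thus $\mathbb EZ_0\ge\sigma R/2\ge(5K+2)D$ by (4). Since $Q\le1$, it follows that
$$Z_0\ge(5K+1)D.\tag{6}$$

For $j\in H$, we have $\mathbb EZ_j=L_j-2D$, and so $L_j-3D\le Z_j\le L_j-D$. Step 2 changes this load by at most $(K+1)\Delta\le D$, which leaves it in $[q_j-4D,B_j]$. By Lemma 5, a budget of $4D+1\le5D$ suffices for each heavy bin.

Let $A_j\subseteq C_j$ be the set of items denied to the light bin $j$. By Lemma 8, the light bins need a total budget of
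$$\sum_{j\notin H}\Big(\Delta a(A_j)+\frac\sigma2a(C_j)\Big)=\sum_ia_i\Big(\Delta(N_i-1+F_i)+\frac\sigma2N_i\Big).$$
After Step 2, the unassigned weight is at least $\sum_ia_i(1-\theta_i)F_i-D$. By (6), this covers all budgets, so Step 3 succeeds. The profit is at least $\Pi$ after Step 2, and Step 3 does not decrease it. □

The profit might be concentrated on outcomes with $Q>1$. We rule this out by analyzing the product $\Pi(1-Q)$.

**Lemma 10.** *We have $\mathbb E[\Pi(1-Q)]\ge(\alpha-3\epsilon)V$. Requests with $\Pi(1-Q)\ge(\alpha-3\epsilon)V$ can be found deterministically in polynomial time.*

Proof. Write $V=V'+V''$, where $V'$ is the contribution of the light bins and $V''$ that of the heavy bins.

For an item $i$ and $\lambda\ge0$, let $X_\lambda\le1$ be the sum of $x_{i,j}$ over the light bins with $p_{i,j}>\lambda$. One of these bins requests $i$ with probability at least $1-e^{-tX_\lambda}\ge(1-e^{-t})X_\lambda$. Integrating over $\lambda$ and summing over $i$ shows that the first part of $\Pi$ has expectation at least $(1-e^{-t})V'$. The second part has expectation at least $(1-\epsilon)V''$. By (3) and concavity, $1-e^{-t}\ge(1-2\epsilon)\alpha$. Therefore
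$$\mathbb E\Pi\ge(\alpha-2\epsilon)V.\tag{7}$$

Let $Z$ be one of the variables $Z_j$ with $j\in H\cup\{0\}$. Changing the request of one bin from $\emptyset$ to $C$ changes $Z$ by at most $2\Delta a(C)$. The Efron–Stein inequality [16] bounds $\operatorname{Var}Z$ by $\sum_{j\notin H}\mathbb E(Z-Z^{(j)})^2$, where $Z^{(j)}$ may be any function of the requests other than $C_j$. Taking for $Z^{(j)}$ the value of $Z$ with $C_j$ replaced by $\emptyset$, we get
$$\operatorname{Var}Z\le4\Delta^2\sum_{j,C}y_{j,C}\,a(C)^2\le4\Delta^2\beta R\sum_ia_iz_i\le8\Delta^2\beta R^2 .$$
Replacing $C_j$ by a fixed set $C$ from the support changes $Z$ by at most $4\Delta\beta R$. By independence,
$$\mathbb E\big[(Z-\mathbb EZ)^2\mid C_j=C\big]\le16\Delta^2\beta R^2+32\Delta^2\beta^2R^2\le48\Delta^2\beta R^2 .$$
By (4), both $\mathbb EQ$ and $\mathbb E[Q\mid C_j=C]$ are thus at most $48(K+1)\Delta^2\beta/\gamma^2=\epsilon^2$.

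Since $f_i\ge\epsilon$, every outcome satisfies $\Pi\le\sum_{j\notin H}p_j(C_j)+V''/\epsilon$. Consequently,
$$\mathbb E[\Pi Q]\le\epsilon^2V'+\epsilon V''\le\epsilon V .$$
Together with (7), this proves the first claim.

For the second claim, call a random variable a *product* if it has the form $\prod_{j\notin H}\phi_j(C_j)$. Each $F_i$ is a product, and each $N_i$ is a sum of products. So is the maximum in the definition of $\Pi$: order the light bins by decreasing $p_{i,j}$ and sum over the first requester. Hence $\Pi(1-Q)$ is an explicit linear combination of polynomially many products. The expectation of a product factors over the bins, also after some requests have been fixed. We can therefore fix the requests one at a time by the method of conditional expectations. □

Proof of Theorem 4. Assume $\mathsf{OPT}>0$. For every triple $(\ell,H,R)$ for which (LP) is feasible, apply Lemmas 8 and 10, and run Algorithm 1 if $Q\le1$. This takes polynomial time.

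If Lemma 7 (ii) holds, one triple gives
$$\Pi(1-Q)\ge(\alpha-3\epsilon)(1-\epsilon)^2\mathsf{OPT}\ge(\alpha-5\epsilon)\mathsf{OPT}>0 .$$
As $\Pi\ge0$, this forces $Q<1$. By Lemma 9, we obtain a feasible packing of profit at least $\Pi\ge\Pi(1-Q)$.

It remains to handle Lemma 7 (i). For (a) and (b), we enumerate all sets of at most $k^*$ bins. For each set, we run the dynamic program of [1] on the original sizes, storing the best profit for each vector of loads. The time is polynomial in the encoding length and the largest size. Returning the best packing found proves (a) and (b).

For (c), we replace the dynamic program by two procedures. The first applies the knapsack FPTAS to each single bin and tops up the result, which is possible because $q_j\le\sum_is_{i,j}$. If the packing of Lemma 7 (i) opens only one bin, this gives profit at least $(1-\epsilon)^2\mathsf{OPT}$.

Otherwise, empty the least profitable open bin of that packing. At least half of the profit remains, and items of weight at least $\delta_0/\Delta$ are now unassigned. The second procedure guesses the remaining open bins. By linear programming, it finds a most profitable fractional assignment to them with loads $L_j\in[q_j,B_j]$ and unassigned weight at least $\delta_0/\Delta$. It multiplies the variables of each bin $j$ by $1-D^*/L_j\ge1-\epsilon$ and applies Lemma 6.

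All loads then lie in $[q_j-2D^*,B_j]$. By (5), the unassigned weight is at least $\delta_0/\Delta-D^*\ge k^*(2D^*+1)$, so all these bins can be topped up. The profit is at least $(1-\epsilon)^2\mathsf{OPT}/2$. This proves (c). □

The enumeration of heavy bins makes the degree of the running time depend on $\Delta$ and $\epsilon$. The algorithms in the next two sections do not have this drawback.

## 4. GAP-MQ with Wide Windows and Arbitrary Items

We now allow items of any size. A single substitute may then be far larger than the deficit it repairs, so counting the total unassigned weight no longer suffices. Instead, each bin borrows its substitutes from heavier configurations of the fractional solution. This resembles the shift in linear grouping for bin packing [17].

By the *configuration LP*, we mean (LP) with $H=\emptyset$ and with all conditions involving $R$ removed.

**Theorem 11.** *There is a randomized $O(\sqrt\Delta)$-approximation algorithm for wide instances of distortion at most $\Delta$. Its running time is polynomial even if $\Delta$ is part of the input.*

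Proof. Scale the instance as in (2), and put
$$h=\min\{\lceil\sqrt\Delta\rceil,n\},\qquad t=\frac1{40h},\qquad T=80h .$$
Solve the configuration LP over the sets $C$ that satisfy
$$\sum_{i\in C}\Big\lceil\frac{ns_{i,j}}{tq_j}\Big\rceil\ge\frac nt,\qquad\sum_{i\in C}\Big\lfloor\frac{ns_{i,j}}{B_j}\Big\rfloor\le n .$$
A dynamic program over both sums, with the first truncated at $n/t$, separates the dual in polynomial time. These sets include all configurations, and they satisfy $(1-t)q_j\le s_j(C)\le2B_j$.

By wideness, no single item exceeds $B_j$. If $s_j(C)>B_j$, next fit therefore splits $C$ into at most three parts of size at most $B_j$. Keep the most profitable part and top it up from the rest of $C$. We obtain a solution $y$ of value $V\ge\mathsf{OPT}/3$ whose sets satisfy $(1-t)q_j\le s_j(C)\le B_j$.

Let $P$ be the largest profit $p_j(C)$ in the support. Topping up this set gives a feasible packing of profit at least $P$. The total mass $Y=\sum_{j,C}y_{j,C}$ is at most $n$. If $h=n$, then $V\le hP$ and we are done. So assume $h^2\ge\Delta$.

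Sort the pairs $(j,C)$ by nonincreasing $a(C)$, and lay them out as consecutive intervals of lengths $y_{j,C}$ in $[0,Y)$. Each point then represents a set. The points whose set contains a given item have measure at most 1. Each bin $j$ independently proceeds as follows.

1. It draws a point $X_j$ with density $t$ from the part of its intervals that lies in $[T,Y)$. With the remaining probability, it stays closed. The set at $X_j$ is its *primary set*.
2. It draws $h$ independent uniform points from $[X_j-T,X_j)$. The sets at these points are its *reserve sets*. Each weighs at least as much as the primary set.

Each bin keeps the items of its primary set that lie in no other primary set. An item of a reserve set is *exclusive* if it lies in no primary set and in no other reserve set. The bin tops up from its exclusive items, and it is closed if they do not suffice. The resulting packing is feasible.

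Condition on $X_j$, and let $C$ be the primary set of bin $j$. A given item lies in the primary set of another bin with probability at most $t$. Each point belongs to $[X-T,X)$ for a set of values $X$ of measure $T$. So the item lies in a reserve set of another bin with probability at most $th$. It lies in a particular reserve set of bin $j$ with probability at most $1/T$.

For a reserve set $S$ of bin $j$, let $\phi_S$ be the fraction of its weight that lies in the primary set of another bin or in any other reserve set. The exclusive items of $S$ weigh at least
$$(1-\phi_S)a(S)-a(S\cap C)\ge(1-\lambda_S)a(C),\qquad\text{where }\lambda_S=\phi_S+\frac{a(S\cap C)}{a(C)}.$$
We have $\mathbb E\lambda_S\le t+th+(h+1)/T\le3/40$. By Markov's inequality, $\sum_S\lambda_S\le h/2$ except with probability $3/20$. In that event, bin $j$ has exclusive items of weight at least $ha(C)/2$.

Except with probability $1/8$, the bin loses at most weight $8ta(C)$ from $C$. Since $q_j\le2s_j(C)\le2\Delta a(C)$, its deficit is then at most
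$$tq_j+8t\Delta a(C)\le10t\Delta a(C)\le ha(C)/4 .$$
If both events occur, topping up succeeds. Each item of $C$ therefore ends up in bin $j$ with probability at least $1-3/20-1/8-t\ge1/2$.

The points in $[0,T)$ account for at most $TP$ of the value $V$. So the expected profit is at least $\frac t2(V-TP)=\frac V{80h}-P$. The better of our two packings has expected profit at least $V/(160h)\ge\mathsf{OPT}/(480h)$. □

By Theorem 2 and $\rho(\Delta)\ge\sqrt{\Delta/2}$, this order is optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For $\Delta=1$, we obtain a constant ratio for all wide instances with bin-independent sizes.

## 5. GAP-MQ with Narrow Windows

Finally, we drop wideness. The inapproximability proof in [1] relies on large numbers, so one might expect pseudo-polynomial time to help when sizes are bin-independent. The next theorem shows that it does not. We encode independent set with vertices as bins and edges as items, as in [7], but the sizes alone now enforce the incidences.

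**Theorem 12.** *Fix $\delta\ge1$ and $\epsilon>0$. Unless $\mathsf P=\mathsf{NP}$, GAP-MQ has no pseudo-polynomial time $n^{1/2-\epsilon}$-approximation algorithm, even for $\delta$-small instances with bin-independent sizes and unit profits.*

Proof. Let $G$ be a graph on $\{1,\dots,N\}$, where $N$ is large. Create an item for each edge, and $N-\deg(v)$ loop items $\{v,v\}$ for each vertex $v$. Then $n\le N^2$, and the set $E_v$ of items containing $v$ has exactly $N$ elements. For an item $e=\{v,w\}$, let
$$\varphi_e(X)=(X-v)^2(X-w)^2 .$$
The size of $e$ is $\varphi_e(M)$, where $M=N^2(N+1)^4+1$. Each vertex $v$ yields a bin with $q_v=B_v=\sum_{e\in E_v}\varphi_e(M)$. All numbers are polynomial in $N$. Any two sizes differ by a factor of at most 2, so the instance is $(N/2)$-small.

Let $C$ be a configuration of bin $v$. The polynomial $\sum_{e\in C}\varphi_e-\sum_{e\in E_v}\varphi_e$ vanishes at $M$, and its coefficients are integers of absolute value less than $M$. It must be zero, since otherwise $M$ would divide its lowest nonzero coefficient. Evaluating it at $v$ gives $\sum_{e\in C}\varphi_e(v)=0$. All terms are nonnegative, so $C\subseteq E_v$. Comparing the coefficients of $X^4$ gives $|C|=N$, and hence $C=E_v$.

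Feasible packings thus correspond to independent sets, with profit $N$ per vertex. An $n^{1/2-\epsilon}$-approximation would approximate maximum independent set within $N^{1-2\epsilon}$, which is NP-hard [18]. □

For sizes in $\{1,\dots,\Delta\}$, narrow windows raise the best ratio from order $\sqrt\Delta$ to order $\Delta$. For the lower bound, we use the hardness of $k$-set packing. Lee, Svensson, and Thiery [19] first proved a bound linear in $k$. Hajiaghayi and Mittal [20] showed that, for every $\eta>0$ and all sufficiently large $k$, unweighted $k$-dimensional matching cannot be approximated within $k/(4+\eta)$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Theorem 13.** *Let $\Delta$ be a sufficiently large integer. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is no randomized polynomial time $(\Delta/5)$-approximation algorithm for GAP-MQ with sizes in $\{\Delta-1,\Delta\}$ and unit profits.*

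Proof. Let $k=\Delta-1$, and take an instance of $k$-dimensional matching. The elements are the items. Each $k$-tuple yields a bin with $q_j=B_j=k^2$, in which its own elements have size $k$ and all others have size $k+1$.

If $bk+c(k+1)=k^2$ with integers $b,c\ge0$, then $k$ divides $c$ and $c<k$. So $c=0$, and the only configuration of a bin is its own tuple. Feasible packings are therefore matchings, with profit $k$ per tuple. The claim follows from [20]. □

For the upper bound, lost items have to be replaced without changing the load at all. We group the items into blocks for which this is possible.

**Theorem 14.** *There is a randomized $30\Delta$-approximation algorithm for GAP-MQ with sizes in $\{1,\dots,\Delta\}$ and arbitrary windows. Its running time is polynomial in the encoding length and $\Delta$.*

Proof. Solve the configuration LP exactly, using dynamic programming for separation. Let $V\ge\mathsf{OPT}$ be its value, and let $P$ be the largest profit of a configuration in the support. The configurations with more than $n/(10\Delta)$ items have total mass at most $10\Delta$. Delete them, which loses value at most $10\Delta P$.

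Let $u_j$ be a most frequent size in bin $j$, and let $U_j$ be the set of items with that size. Then $|U_j|\ge n/\Delta$. Any $u_j$ integers contain a nonempty subset whose sum is divisible by $u_j$, because two of their $u_j+1$ prefix sums agree modulo $u_j$. Applying this repeatedly, we partition each configuration of bin $j$ into *blocks* and a *core*. Each block has at most $u_j$ items and total size divisible by $u_j$, and the core has fewer than $u_j$ items. A block has the same size as a set of at most $\Delta$ items from $U_j$.

Put $t=1/(10\Delta)$. Each bin $j$ independently requests $C$ with probability $ty_{j,C}$. Let $N_i$ be the number of requests for item $i$. A block or core is *damaged* if it contains an item with $N_i\ge2$.

Process the requesting bins in any order. A bin whose core is undamaged keeps its core and its undamaged blocks. It replaces each damaged block by items of $U_j$ of the same total size that are neither requested nor already used. If its core is damaged or there are too few such items, the bin is closed. Every open bin has exactly the load of its configuration, so the packing is feasible.

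All bins together need at most $W=\Delta\sum_iN_i(N_i-1)$ replacement items. Condition on bin $j$ requesting $C$. By independence, $\mathbb E[N_i(N_i-1)]$ is at most $t^2$ for $i\notin C$ and at most $t^2+2t$ for $i\in C$. Hence
$$\mathbb EW\le\Delta\big(t^2n+2t|C|\big)\le\frac{3n}{100\Delta}\le0.03\,|U_j| .$$
The expected number of requested items in $U_j$ is at most $|C|+t|U_j|\le0.2\,|U_j|$. By Markov's inequality, bin $j$ runs out of replacements with probability at most $0.23$.

The core, and any given block, are each damaged with probability at most $t\Delta=0.1$. Thus every item of $C$ ends up in bin $j$ with probability at least $1/2$. The expected profit is at least
$$\frac t2(V-10\Delta P)=\frac V{20\Delta}-\frac P2 .$$
Return the better of this packing and the single configuration of profit $P$. Averaging the two bounds with weights $2/3$ and $1/3$ gives expected profit at least $V/(30\Delta)$. □

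## 6. Future Research

For wide instances with items of arbitrary size, we have determined only the order of the threshold. We do not know whether $\max\{2,\rho(\Delta)\}$ can be approached in polynomial time there, even for bin-independent sizes. A second question concerns windows between the two extremes studied here. For sizes in $\{1,\dots,\Delta\}$ and windows that contain at least $w$ integers, we conjecture that the best ratio is $\Theta(\sqrt\Delta+\Delta/w)$. Our results prove this for $w=1$ and for $w\ge\Delta$.
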